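# Time-Invariant Linear Resource Allocation over Anonymous Digraphs Needs a Size Bound, a Curvature Bound or Unbounded Memory

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper asks whether the alternating direction method of multipliers (ADMM) can allocate resources over digraphs as it does over undirected graphs, with fixed parameters and no global information. We consider anonymous agents running a linear, finite-memory, time-invariant or periodic protocol, whose coefficients may depend arbitrarily on each agent's own cost curvature. Such a protocol can solve quadratic economic dispatch on all directed cycles if and only if the admissible curvatures are bounded. The impossibility holds even when no rate, internal stability or freedom of initialization is required. A known bound on the cycle length removes it. We then allow unbounded memory in time-invariant ADMM-type methods with cost-independent coefficients and one local subproblem per iteration. If such a method never diverges exponentially on directed cycles of quadratic and idle agents, its error after $k$ iterations on a fixed quadratic problem is not $o(1/\sqrt{k})$. An explicit algorithm matches this bound up to a factor $\sqrt{\log k}$.**

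Index Terms— **Distributed optimization, ADMM, resource allocation, digraphs, lower bounds, weighted average consensus**

## I. Introduction

In distributed resource allocation (DRA), agents with private convex costs share a fixed amount of resources by exchanging messages with their neighbors. Economic dispatch in power networks is the standard example. Ideally, an agent could be configured without knowing the network or the costs of the others.

Primal methods of gradient-Laplacian type [2], [3] run over balanced digraphs without knowledge of their size, but the step size needs a common bound on the cost curvatures. Dual methods based on ADMM [4]–[6] need neither piece of information and converge for every fixed penalty, but they use undirected links.

Jiang, Doostmohammadian and Charalambous [1] carried ADMM for DRA to digraphs, with an ergodic rate $\mathcal O(1/k)$. Each of their iterations contains an exact consensus loop. The loop is calibrated by a Hankel rank test, using an upper bound $n'$ on the number of agents [1, Assumption 1]. This bound can be exchanged for a data-dependent termination rule [7], with memory that may grow with the network. Other ADMM schemes for digraphs also have network-dependent inner loops [8], [9], and a single-loop proximal method was proposed without analysis in [10]. It is natural to ask whether a better design could dispense with all this.

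The closest negative results that we know concern particular dynamics or very small memory. The usual saddle-point dynamics can fail on a balanced digraph [11]. Standard second-order consensus with fixed gains is unstable on long directed rings [12]. In a general class of linear first-order methods, one state per agent is not enough [13], and every exact method contains a second-order consensus estimator [14]. The analyses in [12]–[14] decompose a network of identical agents into modes. They cannot exclude methods tuned to the local cost, because such methods do solve every directed cycle of agents with equal curvature (Section IV).

In this work, we prove the following.

1) *Finite memory (Theorem 1).* A linear protocol for anonymous agents, with constant or periodic coefficients, can solve quadratic economic dispatch on all directed cycles if and only if the admissible curvatures are bounded. It may use any finite memory, any fixed message length, any fixed number of consensus steps and local minimizations per iteration, any tuning to the local curvature, and a prescribed linear initialization. If $n'$ is known, all curvatures can be handled. For linear methods, therefore, Assumption 1 of [1] cannot be dropped.

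2) *Unbounded memory (Theorem 2).* Consider time-invariant methods with cost-independent coefficients and one ADMM subproblem per iteration. If such a method grows subexponentially on all directed cycles of quadratic and idle agents, its error on a fixed quadratic problem is not $o(1/\sqrt k)$. In particular, it cannot keep the rate of [1].

3) *Sharpness (Theorem 3).* An explicit method of this kind has ergodic error $\mathcal O(\sqrt{\log k/k})$ on quadratic problems. With ratio consensus weights, it applies to all strongly connected digraphs and to non-differentiable costs.

The first result also shows that the division in ratio consensus [15] is essential for averaging with arbitrary positive weights. The lower bounds do not cover nonlinear rules, agents with identifiers, or aperiodic schedules such as the diminishing steps of [16].

## II. Notation and Preliminaries

### A. Notation

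$\mathbb D$ is the open unit disc, $\operatorname{spr}$ is the spectral radius, and "unimodular" means of modulus one. For a sequence $y^0,y^1,\ldots$, put
$$\hat y(\zeta)=\sum_{k\ge0}y^k\zeta^k,\qquad \bar y^K=\frac1K\sum_{k<K}y^k .$$
Summation by parts gives
$$(1-\zeta)\hat y(\zeta)-y^*=(1-\zeta)^2\sum_{K\ge1}K(\bar y^K-y^*)\zeta^{K-1}. \tag{1}$$
Hence, if $\bar y^K\to y^*$, then $\hat y$ is analytic in $\mathbb D$ and $(1-\zeta)\hat y(\zeta)\to y^*$ as $\zeta\uparrow1$.

In the directed cycle of order $n\ge2$, agent $i$ receives only from agent $i-1$ (mod $n$). The shift $S$ is defined by $(Sy)_i=y_{i-1}$.

### B. Linear Protocols

Each agent has a *type* $h_i$ in a nonempty set $\mathcal H\subseteq(0,\infty)$ and a datum $a_i\in\mathbb R$.

Definition 1: (Linear protocol) A linear protocol consists of a message length $d$ and real matrices $B_h,C_h,E_h,F_h,L_h$ for each $h\in\mathcal H$. Agent $i$, of type $h$, runs
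$$\xi_i^0=B_ha_i,\quad \mu_i^k=L_h\xi_i^k\in\mathbb R^d,\quad \xi_i^{k+1}=E_h\xi_i^k+F_h\mu_{i-1}^k,\quad y_i^k=C_h\xi_i^k. \tag{2}$$
The state $\xi_i$ has finite dimension, which may depend on $h$. No regularity in $h$ is assumed.

Remark 1: Several extensions reduce to (2). A persistent input $a_i$ can be stored in the state. If the coefficients have a common period $\tau$, use $\tau$ slots for the state and the message, with only slot $k\bmod\tau$ occupied at time $k$. Additive terms and initial values that do not depend on $a$ disappear on subtracting the run with $a=0$.

Taking generating functions in (2), we obtain
$$\hat\mu_i=T_h\hat\mu_{i-1}+u_ha_i,\qquad \hat y_i=o_h\hat\mu_{i-1}\ \text{ if } a_i=0. \tag{3}$$
Here $T_h=\zeta L_h(I-\zeta E_h)^{-1}F_h$, the column $u_h$ and the row $o_h$ are rational in $\zeta$, and $T_h(0)=0$.

A cycle is labelled by a word $w=h_1\cdots h_n$. Its length is $|w|=n$, its *weight* is $H(w)=\sum_ih_i$, and $T_w=T_{h_n}\cdots T_{h_1}$.

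### C. Auxiliary Lemmas

Lemma 1: Let $\chi(\zeta,\lambda)$ be a monic polynomial in $\lambda$, with coefficients meromorphic in $\mathbb D$, whose roots tend to $0$ as $\zeta\to0$. Suppose that, for $\zeta$ outside a set $Z$ with no accumulation point in $\mathbb D$, no root is a root of unity. Then the coefficients are analytic in $\mathbb D$ and all roots satisfy $|\lambda|\le1$.

Proof: Add the poles to $Z$. Suppose $\chi(\zeta_0,\lambda_0)=0$ with $\zeta_0\notin Z$ and $|\lambda_0|=1$. Since $\chi(\cdot,\lambda_0)\not\equiv0$, Hurwitz's theorem gives a zero of $\chi(\cdot,\omega)$ near $\zeta_0$ for roots of unity $\omega$ near $\lambda_0$, a contradiction. The largest root modulus is thus never $1$ on the connected set $\mathbb D\setminus Z$, so it stays below $1$. The coefficients are then bounded and have no poles. ■

Lemma 2: Let $\chi(s,\lambda)$ be monic in $\lambda$ with coefficients analytic at $s=0$. Suppose that its roots satisfy $|\lambda|\le1$ for small $s$ with $\operatorname{Re}s>0$. Then every root that tends to a unimodular $\omega$ equals $\omega+\mathcal O(|s|)$.

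Proof: A nonconstant root has a Puiseux expansion $\omega\exp(-cs^\gamma+o(|s|^\gamma))$ with $c\neq0$ and rational $\gamma>0$. Every determination of $s^\gamma$ occurs in some root, so $\operatorname{Re}(cs^\gamma)\ge0$ for all determinations when $\operatorname{Re}s>0$. If $\gamma<1$, the determinations sum to zero. Then $\operatorname{Re}(cs^\gamma)$ vanishes on an open set, which is impossible. ■

We use three standard facts. A *contraction* is an operator of norm at most one.

- (F1) Every norm on $\mathbb C^m$ lies between $\|\cdot\|_\infty$ and $\|\cdot\|_1$ in a suitable basis (Auerbach's lemma). The norms between these two form a compact family.
- (F2) Given finitely many unimodular numbers $\lambda$ and $\epsilon>0$, the integers $k$ for which all $|\lambda^k-1|<\epsilon$ have bounded gaps.
- (F3) The unimodular eigenvalues of a contraction $M$ are semisimple. Their spectral projections are contractions, and the sum $\Pi(M)$ of these projections is a limit of powers $M^{k_j}$ with $k_j\to\infty$.

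Lemma 3: There is a constant $\kappa_m$ such that every contraction $M$ of a complex normed space of dimension at most $m$ satisfies $\|I-M\|\le\kappa_m\operatorname{spr}(I-M)$.

Proof: Otherwise there are contractions $M_j$ for which $N_j=(M_j-I)/\|M_j-I\|$ has spectral radius tending to zero. For $t\geq 0$ we have $\|e^{t(M_j-I)}\|\le e^{-t}e^{t}=1$, so $\|e^{tN_j}\|\le1$. By (F1), a subsequence converges to a nonzero nilpotent $N$ with $e^{tN}$ bounded for $t\ge0$. But $e^{tN}$ is a nonconstant polynomial in $t$. ■

## III. Main Results

The DRA problem of [1] is
$$\min\sum_{i=1}^n\phi_i(y_i)\quad\text{s.t.}\quad\sum_{i=1}^n(A_iy_i-b_i)=0. \tag{4}$$
Our test family is the economic dispatch problem with $A_i=1$, $b_i=0$ and
$$\phi_i(y)=\frac{(y-a_i)^2}{2h_i},\qquad\text{for which}\qquad y_i^*=a_i-h_ix^*,\quad x^*=\frac{\sum_ja_j}{\sum_jh_j}. \tag{5}$$
Agent $i$ has curvature $1/h_i$. A protocol *solves* (5) for $\mathcal H$ if $\bar y^K\to y^*$ on every directed cycle, for all $h_i\in\mathcal H$ and $a_i\in\mathbb R$. This is weaker than asking $y^k\to y^*$.

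The idea is that a protocol which divides by $\sum_jh_j$ can delay signals along a string of agents by at most a constant times the weight of the string. However, every agent delays them by at least one step.

### A. Removing Hidden Modes

A correct protocol may have unstable modes that are never excited or observed. We first discard them. Repeating a word around a longer cycle, as we do below, is a classical device for anonymous networks [17].

Lemma 4: Suppose that a linear protocol solves (5) for $\mathcal H$. Then there are nonempty words $w^+,w^-$, an integer $m\ge1$, and a rational scalar $e$, row $c$ and column $b$ with the following property. Each *framed* word $f=w^+ww^-$, with $w$ arbitrary and possibly empty, has a rational $m\times m$ matrix $G_f$ such that $G_{ff'}=G_{f'}G_f$ and
$$\operatorname{spr}G_f(\zeta)\le|\zeta|^{|f|}\quad(\zeta\in\mathbb D\text{ not a pole}), \tag{6}$$
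$$\lim_{\zeta\uparrow1}\big[e+c(I-G_f)^{-1}b\big]=1/H(f). \tag{7}$$

Proof: We work over the field $\mathbb R(\zeta)$. Choose a nonempty word $v$ for which $T_v$ has the smallest rank, and let $V$ be the range of $T_v$. Call the words $vwv$ *blocks*. They are closed under concatenation. By minimality of the rank, $T_v$ and the matrix of every block map $V$ bijectively onto itself.

Let $o=o_{h_*}$, where $h_*$ is the first letter of $v$, and let $u=u_h$ for the last letter $h$ of $v$. Choose $u'\in V$ with $T_vu'=T_vu$. Then $T_wu=T_wu'$ for every block $w$. Define
$$R=\operatorname{span}\{T_wu: w\text{ a block}\},\qquad R_0=\{z\in R: oT_wz=0\text{ for all blocks }w\}.$$
Both spaces are invariant under blocks. By Cayley–Hamilton, the identity on $V$ is a combination of positive powers of any block matrix. Hence $u'\in R$, and $o$ vanishes on $R_0$.

Let $G_w,b,\tilde c$ be induced by $T_w,u',o$ on $R/R_0$, and let $m=\dim R/R_0$. Each $G_w$ is invertible, the vectors $G_wb$ span the space, and the rows $\tilde cG_w$ span its dual.

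On the cycle labelled by a block $w$, give the last agent datum $1$ and all others datum $0$. By (3),
$$\hat y_1=o(I-T_w)^{-1}u=o(u-u')+\tilde c(I-G_w)^{-1}b .$$
Here $y_1^*=-h_*/H(w)$. Multiplying by $-(1-\zeta)/h_*$ gives (7). Since the limit depends on $w$, we have $m\ge1$.

Next, choose blocks $\beta_1,\ldots,\beta_m$, each obtained from the previous one by prepending a block, so that the vectors $G_{\beta_j}b$ form a basis. This can be done greedily: $G_{\beta_j}$ is invertible, so the vectors $G_{w\beta_j}b=G_{\beta_j}G_wb$ still span the space. In the same way, by appending blocks, choose $\alpha_1,\ldots,\alpha_m$ so that the rows $\tilde cG_{\alpha_i}$ form a basis. Set $w^+=\alpha_mv$ and $w^-=v\beta_m$.

Let $f$ be framed and consider the cycle $f^N$. Give datum $1$ only to the agent just before the suffix $\beta_j$, and observe the agent just after the prefix $\alpha_i$. These agents are distinct, and their types are the last and the first letter of $v$, respectively. The observed output has generating function
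$$\tilde cG_{\alpha_i}(I-G_f^N)^{-1}G_{\beta_j}b,$$
which must be analytic in $\mathbb D$. Inverting the two bases shows that the poles of $(I-G_f^N)^{-1}$ in $\mathbb D$ lie in a finite set independent of $N$. Outside this set and the poles of $G_f$, no eigenvalue of $G_f$ is a root of unity.

The eigenvalues of $G_f$ are among those of $T_f$, so they are $\mathcal O(|\zeta|^{|f|})$ near $0$. Lemma 1 gives $\operatorname{spr}G_f\le1$. Schwarz's lemma then gives $|\operatorname{tr}G_f^j|\le m|\zeta|^{j|f|}$ for all $j\geq 1$, which implies (6). ■

### B. Length versus Weight

The next lemma is the main step. It is essential that its constant does not depend on $G_2$.

Lemma 5: Let $G_1,G_2$ be rational $m\times m$ matrices, let $e,c,b$ be rational, and let $H_1,H_2,\ell>0$. Suppose that every nonempty product $M$ of $k$ factors $G_1$ and $l$ factors $G_2$, in any order, satisfies
$$\operatorname{spr}M(\zeta)\le|\zeta|^{k+\ell l}\ \text{ in }\mathbb D,\qquad \lim_{\zeta\uparrow1}\big[e+c(I-M)^{-1}b\big]=\frac1{kH_1+lH_2}. \tag{8}$$
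Then $\ell H_1\le\tau H_2$, where $\tau<\infty$ depends only on $G_1$.

Proof: Put $\zeta=e^{-s}$. The coefficients of the characteristic polynomial of $M$ are rational and bounded in $\mathbb D$, so they are analytic at $s=0$. Write
$$\Delta_M=\det(I-M)=\sum_{j\ge0}\Delta_{M,j}s^j .$$
We shall take a scaling limit of $\Delta_M$ and continue it to a point of total weight zero.

*Step 1: Taylor coefficients.* Let $M$ have $n$ factors. The rational function $\Delta_M$ is bounded by $2^m$ on the closed unit disc. Its poles lie in a fixed finite set $\{\infty,\zeta_1,\zeta_2,\ldots\}$ outside that disc, and have order at most $Jn$ for a fixed integer $J$. Put
$$\mathcal B(\zeta)=\zeta^{-1}\prod_i\frac{\zeta-\zeta_i}{1-\bar\zeta_i\zeta}.$$
The maximum principle for $\Delta_M\mathcal B^{Jn}$ gives $|\Delta_M|\le2^m|\mathcal B|^{-Jn}$ for $|\zeta|\ge1$. Thus $\Delta_M$ is uniformly bounded on $|s|\le\delta/n$ for some $\delta>0$. By Cauchy's estimate,
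$$|\Delta_{M,j}|\le C_0(C_0n)^j, \tag{9}$$
where $C_0$ is independent of $M$ and $j$.

*Step 2: Limit matrices.* Fix a small real $s>0$. All products of $e^sG_1$ and $e^{\ell s}G_2$ have spectral radius at most one. We apply a standard argument on bounded matrix semigroups (cf. [18]).

Put the pair in block triangular form over $\mathbb C$, with irreducible diagonal blocks, and delete the off-diagonal blocks. This changes no characteristic polynomial of a product. In each block, the products and the identity span the full matrix algebra, by Burnside's theorem. The trace of any product times a member of this spanning set is at most $m$ in modulus, so the products are bounded. Taking the supremum of the Euclidean norm over the orbit of a vector gives a norm $\|\cdot\|_s$ in which the modified matrices satisfy
$$\|G_{1,s}\|_s\le e^{-s},\qquad\|G_{2,s}\|_s\le e^{-\ell s}.$$
Choose bases as in (F1). Restrict $s$ to a sequence tending to zero along which $\|\cdot\|_s\to\|\cdot\|$ and $G_{i,s}\to\bar G_i$. For a product $M$, let $\bar M$ be the corresponding product of the contractions $\bar G_1,\bar G_2$. Its characteristic polynomial is that of $M$ at $s=0$.

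Let $\omega$ be a unimodular eigenvalue of $\bar G_i$. The spectral projection $\Pi_{i,\omega,s}$ of $G_{i,s}$ for the eigenvalues near $\omega$ converges to that of $\bar G_i$, which is a contraction. By Lemma 2, these eigenvalues are within $C_is$ of $\omega$, where $C_i$ depends only on $G_i$. Apply Lemma 3 to $\omega^{-1}G_{i,s}$ on the range of $\Pi_{i,\omega,s}$. Along a further subsequence,
$$s^{-1}(I-\omega^{-1}G_{i,s})\Pi_{i,\omega,s}\to X_{i,\omega},\qquad\|X_{i,\omega}\|\le\kappa_mC_i .$$
Put $X_i=\sum_\omega X_{i,\omega}$, $\Pi_i=\Pi(\bar G_i)$ and $\tau=m\kappa_mC_1$.

For $t>0$, (F2) provides integers $k=k(s)$ with $ks\to t$ and $\omega^k\to1$ for all these $\omega$. For any such integers, $G_{i,s}^k\to e^{-tX_i}\Pi_i$, because the rest of the spectrum stays inside a smaller disc. Consequently,
$$\|X_1\|\le\tau,\qquad\|\Pi_1\|\le1,\qquad\|e^{-tX_2}\Pi_2\|\le e^{-\ell t}\quad(t>0). \tag{10}$$

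*Step 3: A connecting product.* Let $\nu(\cdot)$ denote the algebraic multiplicity of the eigenvalue $1$. We find a product $U$ and an integer $r\ge0$ such that
$$\nu(\bar G_1^k\bar G_2^l\bar U)\ge r\ \text{ for all }k,l\ge0,\qquad\nu(\Pi_1\Pi_2\bar U)\le r. \tag{11}$$
Let $\mathcal K$ be the closure of the set of all $\bar M$. It is a compact semigroup. Its elements of smallest rank $q$ form a two-sided ideal $\mathcal J$. Let $r$ be the minimum of $\nu$ on $\mathcal J$, attained at $Z$.

If $Y\in\mathcal K$ is close enough to $\mathcal J$, it has at most $q$ unimodular eigenvalues. Then $\Pi(Y)\in\mathcal J$ by (F3), and so $\nu(Y)=\nu(\Pi(Y)Y)\ge r$.

Now let $W=Z\Pi_1\Pi_2\in\mathcal J$. By (F3) and compactness, $\Pi(W)=WW'$ for some $W'\in\mathcal K$. This projection has rank $q$ and its range lies in that of $Z$, so the two ranges coincide. Therefore
$$Z=\Pi(W)Z=Z\,\Pi_1\Pi_2W'Z .$$
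With $Z'=W'Z^2\in\mathcal J$, the matrix $\Pi_1\Pi_2Z'$ has the same characteristic polynomial as $Z$. Choose $U$ with $\bar U$ close to $Z'$. The second part of (11) follows from upper semicontinuity of $\nu$. The first holds because $\bar G_1^k\bar G_2^l\bar U$ is within $\|\bar U-Z'\|$ of $\mathcal J$.

*Step 4: The weight divides the leading term.* Take $M=G_1^kG_2^lU$, and write $\Delta_j(k,l)=\Delta_{M,j}$. By (11) and Lemma 2, $\Delta_j(k,l)=0$ for $j<r$. Let $N(k,l)$ be the coefficient of $s^r$ in
$$e\det(I-M)+c\operatorname{adj}(I-M)\,b. \tag{12}$$
If $H_U$ is the total weight of the factors of $U$, then (8) and (9) give
$$\Delta_r(k,l)=(kH_1+lH_2+H_U)N(k,l),\qquad N(k,l)=\mathcal O((k+l)^{r-1}). \tag{13}$$

For large $k$ and $l$, the function $N$ is a finite sum
$$N(k,l)=\sum\lambda^k\mu^lQ_{\lambda\mu}(k,l)$$
over distinct pairs with $0<|\lambda|,|\mu|\le1$, where the $Q_{\lambda\mu}$ are nonzero polynomials. To see this, expand $G_1^k$ in $I,G_1,\ldots,G_1^{m-1}$ by Cayley–Hamilton. The coefficients evolve in $k$ by a companion matrix that is analytic at $s=0$. Their Taylor coefficients up to any fixed order therefore evolve by a constant block triangular matrix with the eigenvalues of $\bar G_1$. The same holds for $G_2^l$. Finally, (12) is a fixed polynomial in the two sets of coefficients, and its own coefficients are meromorphic at $s=0$.

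Fix $t_1,t_2>0$. By (F2), choose $k,l$ with $ks\to t_1$ and $ls\to t_2$, such that the $k$-th and $l$-th powers of all unimodular $\lambda,\mu,\omega$ above tend to $1$. Terms with $|\lambda\mu|<1$ decay faster than any power of $s$.

If other terms are present, let $g$ be their largest degree and let $Q^{(g)}_{\lambda\mu}$ be their homogeneous parts of degree $g$. For fixed $i,j\ge0$,
$$s^gN(k+i,l+j)\to\sum_{|\lambda\mu|=1}\lambda^i\mu^jQ^{(g)}_{\lambda\mu}(t_1,t_2).$$
If $g\ge r$, then (13) makes this limit zero for all $i,j,t_1,t_2$. That contradicts the linear independence of the functions $(i,j)\mapsto\lambda^i\mu^j$. Hence, in all cases, $s^{r-1}N(k,l)\to Q(t_1,t_2)$ for a polynomial $Q$ that is zero or homogeneous of degree $r-1$.

By Step 2, along the same sequence $\Delta_M(s)$ tends to
$$F(t_1,t_2)=\det\big(I-e^{-t_1X_1}\Pi_1e^{-t_2X_2}\Pi_2\bar U\big).$$
We use (13) for the term of order $r$ and (9) for the higher terms. For small $t_1,t_2>0$, this gives
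$$F(t_1,t_2)=(t_1H_1+t_2H_2)Q(t_1,t_2)+\mathcal O((t_1+t_2)^{r+1}).$$
Since $F$ is entire, this identifies its Taylor polynomial of order $r$ at the origin. In particular,
$$F(-tH_2,tH_1)=\mathcal O(t^{r+1})\quad\text{as }t\downarrow0. \tag{14}$$

*Step 5: Conclusion.* Suppose that $\epsilon=\ell H_1-\tau H_2>0$. By (10), the matrix $e^{tH_2X_1}\Pi_1e^{-tH_1X_2}\Pi_2\bar U$ has norm at most $e^{-\epsilon t}$. All its eigenvalues are therefore at distance at least $1-e^{-\epsilon t}$ from $1$. By (11), at most $r$ of them tend to $1$ as $t\downarrow0$. Thus $|F(-tH_2,tH_1)|$ is at least a positive multiple of $t^r$, contradicting (14). ■

### C. Protocols with Finite Memory

We can now characterize the cost families that linear protocols can handle.

Theorem 1: A linear protocol that solves (5) for $\mathcal H$ on all directed cycles exists if and only if $\inf\mathcal H>0$. In contrast, for every $n'$, one linear protocol solves (5) for $\mathcal H=(0,\infty)$ on all directed cycles of order at most $n'$.

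Proof: Suppose that a protocol exists for all cycles. Take $h\in\mathcal H$ and an integer $\ell\ge1$. With the notation of Lemma 4, let $G_1$ belong to $w^+w^-$, and let $G_2$ belong to the framed word with $\ell$ letters $h$ in the middle. Then (8) holds with $H_1=H(w^+w^-)$ and $H_2=H_1+\ell h$. Lemma 5 gives
$$\ell H_1\le\tau(H_1+\ell h),$$
where $H_1$ and $\tau$ depend on neither $h$ nor $\ell$. Letting $\ell\to\infty$ yields $\tau h\ge H_1$. Hence $\inf\mathcal H>0$.

Conversely, let $0<\eta<\inf\mathcal H$. We use the gradient-Laplacian method [2], written in terms of prices:
$$x_i^0=\frac{a_i}{h_i},\qquad x_i^{k+1}=x_i^k+\frac{\eta}{h_i}(x_{i-1}^k-x_i^k),\qquad y_i^k=a_i-h_ix_i^k. \tag{15}$$
The iteration matrix is stochastic and primitive, and it preserves $\sum_ih_ix_i^k=\sum_ia_i$. Thus $x_i^k\to x^*$.

Finally, the fixed polynomial $\prod_{j=2}^{n'}(I+S+\cdots+S^{j-1})/j$ equals the exact averaging matrix on every cycle of order at most $n'$. Use it for the averaging step of the ADMM in [1], which converges by [1, Theorem 1]. On (5), this is a periodic linear protocol, and Remark 1 applies. ■

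Remark 2: On (5), gradient evaluations and ADMM subproblems are linear in their input and in $a_i$. Also, on a cycle with weights $1/2$, the denominator of ratio consensus is identically one. Theorem 1 therefore covers every fixed periodic combination of these operations. For example, it covers [6] and [10] run on directed cycles, and [1] with its exact consensus replaced by any fixed linear filter. No choice of parameters, even one adapted to the local curvature, makes such a method converge for all cycles and all quadratic costs.

Remark 3: A linear protocol whose outputs tend to $\sum_ja_j/\sum_jh_j$ would solve (5). Hence none computes this ratio on all directed cycles when $\inf\mathcal H=0$. Two linear averaging iterations followed by one division do compute it [15].

### D. Methods with Unbounded Memory

We now let agents use their entire history. The local step of [1, Eqs. (27), (28)] maps a price estimate $z_i^k$ to
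$$\begin{aligned}y_i^k&\in\arg\min_y\Big\{\phi_i(y)+(z_i^k)^{\mathrm T}(A_iy-b_i)+\tfrac1{2\rho}\|A_iy-b_i\|^2\Big\},\\ r_i^k&=A_iy_i^k-b_i,\qquad x_i^k=z_i^k+r_i^k/\rho .\end{aligned} \tag{16}$$
It ensures $-A_i^{\mathrm T}x_i^k\in\partial\phi_i(y_i^k)$. For a *quadratic* agent as in (5), this means $r_i^k=y_i^k=a_i-h_ix_i^k$. An *idle* agent has $A_i=0$ and $b_i=0$, so $r_i^k=0$. Both kinds are allowed in (4).

Definition 2: (Single-solve method) In each iteration $k\ge0$, an agent on a directed cycle forms $z_i^k\in\mathbb R$, performs (16), and then sends $d$ numbers, one after another. The estimate $z_i^k$ and each number sent are linear combinations of all the residuals $r_i$ it has computed and all the numbers it has received so far. The coefficients depend only on the lag and on positions within an iteration. Their generating functions converge near $0$ and extend meromorphically to $\mathbb D$.

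The last condition holds for all finite-memory recursions and for all subexponentially growing coefficients. The messages and prices satisfy
$$\hat\mu_i=\mathsf A\hat\mu_{i-1}+\mathsf B\hat r_i,\qquad\hat x_i=\mathsf C\hat\mu_{i-1}+\mathsf D\hat r_i,$$
where $\mathsf A(0)$ is strictly lower triangular, $\mathsf C(0)=0$ and $\mathsf D(0)=1/\rho$. Thus $\hat x=g(\zeta,S)\hat r$, with
$$g(\zeta,\omega)=\mathsf D+\omega\mathsf C(I-\omega\mathsf A)^{-1}\mathsf B=\sum_{j\ge0}\gamma_j(\zeta)\omega^j. \tag{17}$$
Since $\mathsf A(0)^d=0$ and $\mathsf C(0)=0$, the function $\gamma_j$ vanishes to order at least $j/d$ at $\zeta=0$.

Assumption 1: On every directed cycle of quadratic and idle agents, $\limsup_k\|r^k\|^{1/k}\le1$.

Lemma 6: Under Assumption 1, $|\gamma_j(\zeta)|\le4|\gamma_0(\zeta)|\,|\zeta|^{j/d}$ for all $j\ge1$ and all $\zeta\in\mathbb D$ away from the poles.

Proof: Take a cycle of order $jN$ in which every $j$-th agent is quadratic of type $h$ and the others are idle. Put
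$$g_j(\zeta,u)=\sum_{l\ge0}\gamma_{jl}u^l=\mathsf D+u\,\mathsf C\mathsf A^{j-1}(I-u\mathsf A^j)^{-1}\mathsf B .$$
On the Fourier mode $u$ of the quadratic agents, where $u^N=1$, the map from $a$ to $(1-\zeta)\hat r$ is multiplication by $1/(1+hg_j(\zeta,u))$. By Assumption 1, this function is analytic in $\mathbb D$ for every root of unity $u$.

Write $1+hg_j=q_1/q_2$ with $q_1(\zeta,0)=1$, where $q_1,q_2$ are coprime polynomials in $u$ over the field of meromorphic functions. By Bézout's identity, they have no common root for $\zeta$ outside a set with no accumulation point in $\mathbb D$. For such $\zeta$, therefore, $q_1$ vanishes at no root of unity.

By the matrix determinant lemma, $q_1$ divides $\det(I-u\mathsf M)$, where
$$\mathsf M=\Big(\mathsf A-\frac{h\,\mathsf B\mathsf C}{1+h\mathsf D}\Big)\mathsf A^{j-1}.$$
Since $\mathsf M(0)$ is nilpotent, Lemma 1 applies to the reversed polynomial of $q_1$. Hence $q_1\neq0$ for $|u|<1$.

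Now let $h$ range over the positive rationals. For $\zeta$ outside a countable set, $g_j(\zeta,\cdot)$ omits all negative rationals on $\mathbb D$. If it is constant, then $\gamma_j(\zeta)=0$. Otherwise its image is open, so it omits $(-\infty,0]$ and has no pole. Its square root then has positive real part, and Carathéodory's inequality $|f'(0)|\le2\operatorname{Re}f(0)$ gives $|\gamma_j|\le4|\gamma_0|$.

Thus $\gamma_j/\gamma_0$ is analytic and bounded by $4$ in $\mathbb D$. Schwarz's lemma completes the proof. ■

Exactness requires $g(\zeta,1)\to\infty$ as $\zeta\uparrow1$, and $g(\zeta,\omega)\to0$ on the other modes. This is the pole–zero condition of [13], [14]. Lemma 6 limits how fast both can happen.

Theorem 2: Let a single-solve method satisfy Assumption 1. On each directed cycle of order $n\ge d+2$, for problem (5) with all $h_i=1$ and $a=(1,0,\ldots,0)$,
$$\limsup_{K\to\infty}\sqrt K\,\|\bar y^K-y^*\|_1\ge(d\,2^{d+5})^{-1/2}.$$
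In particular, neither $\bar y^k-y^*$ nor $y^k-y^*$ is $o(1/\sqrt k)$.

Proof: Take $\zeta\in(0,1)$ away from the poles. By Lemma 6,
$$|g(\zeta,1)|\le\frac{4|\gamma_0|}{1-\zeta^{1/d}}\le\frac{4d\,|\gamma_0|}{1-\zeta},$$
and $g(\zeta,\cdot)$ has no pole in the closed unit disc. Write this function in lowest terms as $q_1/q_2$, with $q_2(0)=1$. Both degrees are at most $d$, and $|q_2|\le2^d$ on the unit circle. Since $(1-\omega)q_1(\omega)$ has degree less than $n$,
$$\gamma_0=q_1(0)=\frac1n\sum_{\omega^n=1}(1-\omega)q_1(\omega).$$
Combining these facts, we get
$$|g(\zeta,1)|\le\frac{d\,2^{d+3}}{1-\zeta}\max_{\omega^n=1,\ \omega\ne1}|g(\zeta,\omega)|. \tag{18}$$

Let $\eta$ exceed the limit superior in the statement, and put $\epsilon=\eta\sqrt{1-\zeta}$. Jensen's inequality gives $(1-\zeta)^2\sum_K\sqrt K\zeta^{K-1}\le\sqrt{1-\zeta}$. By (1), $\|(1-\zeta)\hat y-y^*\|_1\le\epsilon\le1/2$ for $\zeta$ near $1$.

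The Fourier coefficients of this error vector are $1/(1+g)$ at $\omega=1$ and $-g/(1+g)$ at the other $n$-th roots of unity. Hence $|g(\zeta,1)|\ge1/(2\epsilon)$, while $|g(\zeta,\omega)|\le2\epsilon$ at the other roots. Substitution in (18) gives $1\le d\,2^{d+5}\eta^2$. Finally, an $o(1/\sqrt k)$ bound on $y^k-y^*$ would pass to the averages. ■

### E. An Algorithm with the Optimal Exponent

Let $\theta_k=4^{-k}\binom{2k}{k}$ be the coefficients of $(1-\zeta)^{-1/2}$. They decrease and satisfy $1/2\le\theta_k\sqrt{k+1}\le1$. Put $\delta_l=\theta_{l-1}-\theta_l>0$. The half-order difference, with symbol $(1-\zeta)^{1/2}$, is
$$(\mathcal Dr)^k=r^k-\sum_{l=1}^k\delta_lr^{k-l}=\theta_kr^k+\sum_{l=1}^k\delta_l(r^k-r^{k-l}). \tag{19}$$
Algorithm 1 feeds $\mathcal Dr$ into ratio consensus. Fractional memory was used in distributed gradient methods in [20]. Inequality (22) below is of Zames–Falb type [19].

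**Algorithm 1** Half-order ADMM at agent $i$

> Input: $\rho>0$; column stochastic weights $p_{ij}$, positive exactly when $j=i$ or $j$ sends to $i$
>
> Initialization: $\pi_i^{-1}=1$ and any $x_i^{-1}$
>
> **for** $k=0,1,2,\ldots$ **do**
>
> 1. Set $\pi_i^k=\sum_jp_{ij}\pi_j^{k-1}$
> 2. Set $z_i^k=\big(\sum_jp_{ij}\pi_j^{k-1}x_j^{k-1}-\rho^{-1}\sum_{l=1}^k\delta_lr_i^{k-l}\big)/\pi_i^k$
> 3. Compute $y_i^k,r_i^k,x_i^k$ by (16), with $\rho\pi_i^k$ in place of $\rho$
>
> **end for**

On a directed cycle with weights $1/2$ and $x^{-1}=0$, we have $\pi_i^k=1$. Algorithm 1 is then a single-solve method with $d=1$.

Theorem 3: Let the digraph be strongly connected and each $\phi_i$ be real-valued and convex. Suppose that (4) and the local subproblems have minimizers. Then, for every $\rho>0$, Algorithm 1 satisfies
$$\Big\|\sum_i(A_i\bar y_i^K-b_i)\Big\|+\max_{i,j}\|\bar x_i^K-\bar x_j^K\|=\mathcal O\Big(\sqrt{\tfrac{\log K}K}\Big),$$
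$$\Big|\sum_i\phi_i(\bar y_i^K)-\sum_i\phi_i(y_i^*)\Big|=\mathcal O\Big(\tfrac{\log K}{\sqrt K}\Big).$$
The constants depend on the problem, the weights, $\rho$ and $x^{-1}$. On (5), $\|\bar y^K-y^*\|=\mathcal O(\sqrt{\log K/K})$. Moreover, Assumption 1 holds.

Proof: Below, $C$ denotes constants independent of $k$ and $K$. Since the weight matrix is primitive, all $\pi_i^k$ lie in a fixed compact subinterval of $(0,\infty)$. The updates give
$$\sum_jp_{ij}\pi_j^{k-1}(x_i^k-x_j^{k-1})=\rho^{-1}(\mathcal Dr_i)^k. \tag{20}$$
The costs are finite and the constraint is affine, so $y^*$ has a Lagrange multiplier $x^*$. Put $\tilde x_i^k=x_i^k-x^*$ and
$$V^k=\tfrac12\sum_i\pi_i^k\|\tilde x_i^k\|^2,\qquad\Gamma^k=\tfrac12\sum_{i,j}p_{ij}\pi_j^{k-1}\|x_i^k-x_j^{k-1}\|^2 .$$
Take the inner product of (20) with $\tilde x_i^k$ and sum over $i$. Column stochasticity yields
$$V^k-V^{k-1}+\Gamma^k=\rho^{-1}\sum_i(\tilde x_i^k)^{\mathrm T}(\mathcal Dr_i)^k. \tag{21}$$
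If $j$ sends to $i$, both $x_i^k$ and $x_j^k$ are within $C\sqrt{\Gamma^k}$ of $x_j^{k-1}$. By connectivity, $\max_{i,j}\|x_i^k-x_j^k\|\le C\sqrt{\Gamma^k}$.

Let $r_i^*=A_iy_i^*-b_i$ and
$$\psi_i(y)=\phi_i(y)-\phi_i(y_i^*)+(x^*)^{\mathrm T}A_i(y-y_i^*)\ge0,\qquad\Psi^k=\sum_i\psi_i(y_i^k).$$
Then $-A_i^{\mathrm T}\tilde x_i^k\in\partial\psi_i(y_i^k)$. Apply the subgradient inequality at $y_i^*$ and at each $y_i^{k-l}$, with the nonnegative weights in (19). This gives
$$\sum_i(\tilde x_i^k)^{\mathrm T}(\mathcal Dr_i)^k\le\theta_k\sum_i(\tilde x_i^k)^{\mathrm T}r_i^*-(\mathcal D\Psi)^k. \tag{22}$$
Because $\sum_ir_i^*=0$, the first term on the right is at most $C\theta_k\sqrt{\Gamma^k}\le\rho\Gamma^k/2+C\theta_k^2$. Summing (21) over $k<K$, we obtain
$$V^{K-1}+\frac12\sum_{k<K}\Gamma^k+\frac1\rho\sum_{k<K}\theta_{K-1-k}\Psi^k\le C\log(K+1). \tag{23}$$
The bound on price disagreement follows by Cauchy–Schwarz. We also get $\|x_i^k\|\le C\sqrt{\log(k+2)}$ and $\bar\Psi^K=\mathcal O(\log K/\sqrt K)$.

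Put $\sigma^k=\sum_i\pi_i^kx_i^k$ and $R^k=\sum_ir_i^k$. Summing (20) over $i$ gives $(\mathcal DR)^k=\rho(\sigma^k-\sigma^{k-1})$. In terms of partial sums,
$$\sum_{k<K}R^k=\rho\sum_{k<K}\theta_{K-1-k}(\sigma^k-\sigma^{-1})=\mathcal O(\sqrt{K\log K}),$$
which is the feasibility bound. The cost error equals $\sum_i\psi_i(\bar y_i^K)-(x^*)^{\mathrm T}\bar R^K$. By convexity, the first sum lies in $[0,\bar\Psi^K]$, so the cost bound follows.

On (5), we have $\bar y_i^K-y_i^*=h_i(x^*-\bar x_i^K)$ and $\bar R^K=\sum_ih_i(x^*-\bar x_i^K)$. Feasibility and disagreement therefore bound the distance to $y^*$. Finally, $r_i^k=a_i-h_ix_i^k=\mathcal O(\sqrt{\log k})$ for quadratic agents, and $r_i^k=0$ for idle ones. This gives Assumption 1. ■

## IV. Examples

*Equal curvatures are no obstruction.* Give each agent in (15) its own step $\eta_i=h_i/2$. The update becomes $x_i^{k+1}=(x_i^k+x_{i-1}^k)/2$, which converges on every directed cycle to $\frac1n\sum_ia_i/h_i$. This is the optimal price whenever all $h_i$ are equal, whatever their value. For $h=(1,1/2)$ and $a=(1,0)$, however, it gives $1/2$ instead of $2/3$. Theorem 1 thus cannot be proved by testing identical agents. Nor can any fixed finite set of types defeat all protocols, since (15) handles every such set.

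*Delay in the gradient method.* For (15) with a common step $\eta$,
$$T_h(\zeta)=\frac{\eta\zeta}{h-(h-\eta)\zeta},\qquad T_h(e^{-s})=1-\frac h\eta s+\mathcal O(s^2).$$
A slowly varying price is delayed by $h/\eta$ steps, in proportion to the agent's weight. The bound $|T_h|\le1$ holds in $\mathbb D$ exactly when this delay is at least one. Lemma 5 extends this restriction to all linear protocols.

*The square-root rate.* Run Algorithm 1 on the instance of Theorem 2, with $\rho=1$, weights $1/2$ and $x^{-1}=0$. The total imbalance has generating function
$$\hat R(\zeta)=\frac1{(1-\zeta)+(1-\zeta)^{1/2}}=\frac{(1-\zeta)^{-1/2}-1}\zeta .$$
Hence $\sum_iy_i^k=\theta_{k+1}\sim1/\sqrt{\pi k}$ on every cycle, beginning with $1/2,\ 3/8,\ 5/16$.

## V. Conclusions

For anonymous agents on directed cycles, finite-memory linear protocols with constant or periodic coefficients solve quadratic economic dispatch exactly when the network size or the cost curvature is bounded in advance. No such protocol can therefore replace the size bound of [1] or the adaptive termination of [7]. Unbounded memory restores convergence without global information. Among single-solve methods satisfying Assumption 1, the best exponent of the ergodic rate is then $1/2$.

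It remains open whether the logarithms in Theorem 3 can be removed, and which rates are possible with unbounded memory and several local subproblems per iteration.
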